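# Active SLAM with Indistinguishable Landmarks: Exact Mapping of Planar Networks under a Sharp Heading Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust error bounds for simultaneous localization and mapping (SLAM) assume that measurements are correctly assigned to landmarks, and often that the robot's position is measured. This paper removes both assumptions for connected planar landmark networks whose links do not cross and can be recognized from one scan. The landmarks are indistinguishable, their number $L$ is unknown, and the noise is bounded but adversarial. We require a heading sensor with an error bound below $90^\circ$, and motion and scan errors below a threshold that is independent of $L$. The drift around a loop may therefore exceed the landmark spacing by any factor. We give a deterministic policy that stops after $O(L^2)$ steps and returns the exact network, including all loop closures, with explicit position error bounds. The heading condition and the quadratic time are both sharp. With heading errors of $90^\circ$, no policy can even count the landmarks at any positive noise level. With a perfect heading sensor, $\Omega(L^2)$ steps are still necessary at any fixed positive noise level.

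## I. Introduction

A robot performing simultaneous localization and mapping (SLAM) must decide which measurements belong to the same landmark, and then estimate where the landmarks are. Worst-case guarantees have concentrated on the second task. Trisovic, Didier, Muntwiler and Zeilinger [1] prove robust error bounds for a moving horizon estimator under intermittent landmark visibility. They assume correct data association and an ego-state that is detectable without the unknown landmarks, and they name active SLAM as future work.

Without a position sensor, correct association is a strong assumption. When the robot returns along a long loop, its drift can cover many identical landmarks, and a wrong match invalidates the bounds. Compatibility tests [2] and recent joint estimation methods [3], [4] select plausible matches but give no worst-case guarantee in this regime. A related difficulty in active SLAM is deciding when the map is complete [5].

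Exact results exist for noise-free models. A robot without metric information cannot in general map an anonymous graph, whereas a movable marker suffices [6], [7]. The obstruction is that an environment looks the same as its covering spaces [8], [9]. Planarity has been used to prune loop closure hypotheses [10]. Exact directions allow grid mazes to be searched [11]. The closest mapping result is that of Disser et al. [12], who reconstruct the visibility graph of a polygon with holes from exact compass angles and a known bound on its size. For noisy sensors, Kamphans and Langetepe [13] show that Pledge's algorithm [14] escapes from a maze if the compass error is below $90^\circ$. Escaping, however, does not require the robot to recognize any place.

This paper shows that a robot which chooses its own motion can guarantee data association on planar networks with locally recognizable links. It needs a rough heading sensor and sufficiently small local errors, but no marker, position sensor or size bound. To the best of our knowledge, this is the first such guarantee that tolerates adversarial noise of a fixed size on arbitrarily long loops.

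The proof rests on two ideas. First, a boundary that has not closed after $t$ links can have turned through only $O(\sqrt t)$ radians, so repeated laps certify both a loop and its exact length. Second, the robot can search a tree whose nodes are links paired with unwrapped headings. This is a reverse search in the sense of [15], [16]. Those methods evaluate an exact parent rule repeatedly, which noise makes impossible. Our search measures each decision at most once and recovers it combinatorially when it is needed again.

Section II collects facts on plane graphs, and Section III states the problem. Section IV presents the policy and its guarantee. Section V discusses the assumptions, and Section VI proves the matching lower bounds.

*Notation:* The plane is identified with $\mathbb C$. The set of integers in $[a,b]$ is $\mathbb I_{[a,b]}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

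## II. Preliminaries

Let $G$ be a connected graph with $L\ge2$ vertices, drawn in the plane with straight, non-crossing edges called *links*. A *dart* is a link with an orientation. By planarity, the number of darts is $n\le 6L$. For a dart $d$, define:

- $Ad$, the reverse of $d$;
- $Sd$, the next dart counterclockwise around the tail of $d$;
- $Fd=SAd$, the sharpest right turn after traversing $d$.

The cycles of $S$ are the vertices. The cycles of $F$ are the face boundaries, traversed with the face on the right. The *length* of a face is its number of darts. Its *sign* is $+1$ for the outer face and $-1$ otherwise.

Let $\omega(d)\in(0,2\pi]$ be the counterclockwise angle from $S^{-1}d$ to $d$. A *node* is a pair $(d,\psi)$ whose *angle* $\psi\in\mathbb R$ equals the direction of $d$ modulo $2\pi$. The *moves* $S$ and $F$ act invertibly on nodes by

$$
S(d,\psi)=(Sd,\ \psi+\omega(Sd)),\qquad F(d,\psi)=(Fd,\ \psi+\omega(Fd)-\pi). \tag{1}
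$$

We draw moves as curves. For small $\eta>0$, put a counterclockwise circle of radius $\eta$ around each vertex. For each dart, add a *rail*: a parallel segment at distance $\eta^2$ on its right, running from circle to circle. The rails cut the circles into arcs, and the *corner* of $d$ is the arc that ends where the rail of $d$ starts.

The move $S$ from $d$ is drawn as the short arc crossing $d$, and the move $F$ as the rail of $d$. Each leads to the corner of the new dart, so a sequence of moves through distinct darts is a simple curve. Since the rails lie outside the circles, the following holds.

**(P)** At every corner, the outgoing $F$ move lies to the right of the outgoing $S$ move, and the incoming $F$ move lies to the right of the incoming $S$ move.

**Theorem 1** (Hopf [17]). *Let $c$ be a simple, piecewise smooth plane curve without cusps. If $c$ is closed, its tangent turns through $2\pi$ when it is counterclockwise and $-2\pi$ when it is clockwise. If $c$ is an arc on $[0,1]$, the turning equals the change of $\arg(c(s)-c(0))$ plus the change of $\arg(c(1)-c(s))$ over $s\in(0,1)$.*

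The second statement is the secant identity used in Hopf's proof.

**Lemma 1.**

1. *A sequence of moves $S,F$ that returns to its initial dart, and repeats no other dart, changes the angle by $\pm2\pi$. One lap of a face of sign $\sigma$ changes it by $2\pi\sigma$.*
2. *Suppose that vertices are at least $1$ apart and links have length at most $r$. On a face of length $N$, any $t<N$ consecutive $F$ moves change the angle by at most $144r\sqrt{t+1}$ in absolute value.*

*Proof:* Between consecutive rails, the curve turns right onto a circle, follows it, and turns right off it. Its turning is the sum of the angles $\omega$ passed, minus $\pi$, in agreement with (1). A cycle without rails is one full circle. Part 1 thus follows from Theorem 1.

For part 2, take the simple arc from the midpoint of the rail of $d$ to that of $F^td$, and let $z$ be either endpoint. If a rail comes within distance $\rho$ of $z$, both vertices of its link lie within $\rho+r+\frac12$ of $z$. Packing discs of radius $\frac12$ shows that there are at most $4(\rho+2r)^2$ such vertices. By planarity, there are at most $24(\rho+2r)^2$ such rails. The $i$-th nearest rail, at distance $\rho_i$, therefore subtends at $z$ an angle of at most

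$$
\min\Big\{\pi,\frac r{\rho_i}\Big\}\le\frac{(1+2\pi)r}{\rho_i+2r}\le\frac{36r}{\sqrt i}.
$$

The $t+1$ rails of the arc contribute at most $72r\sqrt{t+1}$ per endpoint. The contribution of the circles vanishes as $\eta\to0$, and Theorem 1 gives the claim. ∎

## III. Problem Formulation

We use the planar robot and the relative position measurements of [1]. The robot has position $p_k$ and heading $\theta_k$, and the static landmarks are $x^1,\dots,x^L$:

$$
\begin{aligned}
p_{k+1}&=p_k+u_{1,k}e^{\mathrm i\theta_k}+v_k, & \theta_{k+1}&=\theta_k+u_{2,k}+v_{\theta,k},\\
y^s_k&=\theta_k+\xi^s_k \bmod 2\pi, & y^l_k&=e^{-\mathrm i\theta_k}(x^l-p_k)+\xi^l_k .
\end{aligned}\tag{2}
$$

At time $k$, the robot receives the heading reading $y^s_k$ and the *scan* $\{y^l_k:|y^l_k|\le R\}$, where $R$ is the sensor range. The scan is an unlabeled set of detections.

The inputs satisfy $|u_{1,k}|\le R$ and $|u_{2,k}|\le\pi$. The noise is arbitrary subject to

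$$
|v_k|,\ |v_{\theta,k}|,\ |\xi^l_k|\le\delta,\qquad |\xi^s_k|\le\beta .
$$

The case $\beta=\pi$ models a robot without a heading sensor. The initial pose is known, with $p_0=x^1$.

Fix $r>1$ with $R\ge r+1$. The *network* $G$ links two landmarks whenever their distance is at most $r$. The robot knows $r,R,\delta,\beta$, but has no bound on $L$.

**Definition 1.** A policy chooses each input, and whether to stop, from the data received so far. It *maps an environment exactly* if, for every noise realization, it stops and returns $G$ up to a renaming of the landmarks.

## IV. Active SLAM without Data Association

We require that one scan reveal the links at the landmark where the robot stands.

**Assumption 1.**

- (a) There are $L\ge2$ landmarks, at least $1$ apart.
- (b) $G$ is connected, and its links meet only at common endpoints.
- (c) No two landmarks have distance in $(r,r+4\delta]$, and any two links at a landmark enclose an angle greater than $2\pi\delta$.

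**Assumption 2.** The noise bounds satisfy $\delta\le 1/(25r)$ and $\beta+2\pi\delta<\pi/2$.

Set

$$
\varepsilon=(r+4)\delta\le\tfrac15,\qquad \gamma=\beta+\pi\delta<\tfrac\pi2,\qquad \kappa=\lceil(48r)^2\rceil .
$$

### A. Local Motion

The robot is *docked* at landmark $a$ if $|p-x^a|\le\varepsilon$. It *holds* the dart $(a,b)$ if it also knows which detection belongs to $b$.

**Lemma 2.** *Under Assumptions 1 and 2, a robot holding a dart can execute each of $S^{\pm1},F^{\pm1}$ in at most two time steps. Along any sequence of these moves, it can maintain an estimate $\hat\psi$ of the angle with $|\hat\psi-\psi|\le\gamma$.*

*Proof:* At a dock $a$, the shortest detection is $y^a$, since $\varepsilon+\delta<\frac12$. Every neighbor $b$ is detected, with $|y^b|\le r+1$. By Assumption 1(c), the neighbors are exactly the other detections with $|y^b-y^a|\le r+2\delta$.

The bearing $\arg(y^b-y^a)$ has error at most $\arcsin 2\delta\le\pi\delta$. Hence the cyclic order of the links is observed correctly, and the angles $\omega$ are known to within $2\pi\delta$. The moves $S^{\pm1}$ need no motion.

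To execute $A$, apply the inputs $(0,\arg y^b)$ and then $(|y^b|,0)$. The robot ends within $3\delta+(r+1)\delta=\varepsilon$ of $x^b$. The new detection of $a$ lies within $\varepsilon+3\delta+(r+1)\delta=2\varepsilon$ of the point $-|y^b|$. All other detections are at least $1-2\varepsilon>2\varepsilon$ from that point, so the robot holds $(b,a)$. This provides $F=SA$ and $F^{-1}=AS^{-1}$.

Finally, $y^s+\arg(y^b-y^a)$ gives the direction of the held dart modulo $2\pi$, to within $\gamma$. After each move, choose the representative nearest to the old estimate plus the measured increment in (1). The correct representative is within $2\gamma+2\pi\delta<\pi$ of this prediction, so it is the one chosen. ∎

### B. Certifying a Loop

**Definition 2.** Let $m\ge1$ and $\sigma=\pm1$. A sequence of $\kappa m^2$ consecutive $F$ moves, with angle estimates $\hat\psi_0,\hat\psi_1,\dots$, *passes the test* $(m,\sigma)$ if

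$$
|\hat\psi_{jm}-\hat\psi_0-2\pi\sigma j|<\pi\qquad\text{for all } j\in\mathbb I_{[0,\kappa m]} .
$$

**Lemma 3.** *Under Assumptions 1 and 2, the test $(m,\sigma)$ is passed if and only if the face has length $m$ and sign $\sigma$.*

*Proof:* Sufficiency follows from Lemma 1 and $2\gamma<\pi$. Conversely, suppose that the test is passed on a face of length $N$ and sign $\sigma^*$. With $K=\kappa m$, we have

$$
|\psi_{jm}-\psi_0-2\pi\sigma j|<2\pi,\qquad j\in\mathbb I_{[0,K]}. \tag{3}
$$

Split the $Km$ moves into full laps and a remainder. Lemma 1 and (3) give

$$
2\pi K-2\pi<\frac{2\pi Km}{N}+144r\sqrt{Km+1}\le\frac{2\pi Km}{N}+3K+144r .
$$

If $N\ge2m$, this implies $(\pi-3)K<2\pi+144r$, contradicting $K\ge2304r^2$. Hence $N<2m\le K$, and we may take $j=N$ in (3).

The first $Nm$ moves are exactly $m$ laps, so $|\sigma^*m-\sigma N|<1$. Both terms are integers, and therefore $N=m$ and $\sigma^*=\sigma$. ∎

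### C. The Policy

Algorithm 1 first reaches the outer face by a graph version of Pledge's rule [13], [14]. It then searches the network while maintaining a word $W$ in the letters $S,F$, using two operations:

- Down$(g)$ makes the move $g^{-1}$ and appends $g$ to $W$.
- Up removes the last letter $g$ of $W$ and makes the move $g$.

Subtracting $2\pi$ from $\hat\psi$ replaces the current node $(d,\psi)$ by $(d,\psi-2\pi)$ without any motion.

**Algorithm 1: Exact mapping**

```
 1  Hold any dart at landmark 1, with estimate ψ̂ in [0, 2π)
 2  repeat: move S if ψ̂ < 0, otherwise move F
 3  until, for some m, the last κm² moves were F and pass the test (m, +1)
 4  W ← empty word; Sweep
 5  Recover G from the recorded calls (Step 4 of the proof below)

    procedure Sweep
 6    if ψ̂ < −2π:
          append q letters S to W, where q is the degree of the landmark;
          ψ̂ ← ψ̂ − 2π; return
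 7    if, for some m, the last κm² moves were F⁻¹ and,
      read in reverse, pass the test (m, −1):
          delete the last m letters of W; ψ̂ ← ψ̂ − 2π; return
 8    if the estimated angle of S⁻¹(current node) is negative:
 9        Down(S); Sweep; Up
10    else:
11        Down(F); Sweep
12        if W ends in F: Up
13        else: Up; Down(F); Sweep; Up
```

The estimate in line 8 is computed from the current measurements and requires no move.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every noise realization, Algorithm 1 stops after $O(r^2L^2)$ time steps and has the following properties.*

1. *It returns $G$ exactly. In every scan that it used, it identifies the docking landmark and all neighbors of that landmark.*
2. *If landmark $l$ is $h_l$ links away from landmark 1, the recorded data give an estimate with*
$$
|\hat x^l-x^l|\le h_l\big(2\delta+r\min\{\beta+\pi\delta,\ 2\pi\delta h_l\}\big). \tag{4}
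$$
3. *During any later sequence of moves, the robot knows at which landmark $l$ it is docked. Its position error there is at most the bound (4) plus $(r+4)\delta$, uniformly in time.*

The proof first shows that the rule in line 2 cannot cycle. This rule then defines a tree on the nodes, and we show that Sweep traverses it.

Call the move $S$ *allowed* at a node if $\psi<\gamma$, and $F$ *allowed* if $\psi\ge-\gamma$. Line 2 makes only allowed moves.

**Lemma 4.** *An infinite sequence of allowed moves never repeats a node, and eventually consists of $F$ moves on the outer face. Lines 1–3 end on the outer face after $O(\kappa n^2)$ moves.*

*Proof:* Angles at the same dart differ by multiples of $2\pi$. This yields two comparisons at any dart $d$.

- **(i)** An allowed departure by $F$ has angle at least that of any allowed departure by $S$, because their difference exceeds $-2\gamma$.
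- **(ii)** An allowed arrival by $F$ has angle at least that of any allowed arrival by $S$. Indeed, the former is at least $\omega(d)-\pi-\gamma$, the latter is less than $\omega(d)+\gamma$, and $\pi+2\gamma<2\pi$.

Suppose that a sequence $\Gamma$ of allowed moves returns to its initial node. For each dart $d$ that it visits, let $\mu(d)$ be the largest angle of a visit. Select the move $F$ at $d$ if $\Gamma$ ever uses it there, and $S$ otherwise. Following the selected moves leads to a cycle $C$ of distinct darts, drawn as a simple closed curve.

By (P), $\Gamma$ can leave $C$ only to the left. Since $\Gamma$ is closed, it never reaches the right side of $C$. Again by (P), wherever $C$ arrives by $S$, $\Gamma$ never arrives by $F$.

Now consider a move $d\to d'$ of $C$. By (i), $\Gamma$ makes this move from angle $\mu(d)$. By (ii) and the preceding paragraph, $\Gamma$ attains $\mu(d')$ through this move. Hence $\mu(d')-\mu(d)$ is the increment in (1). The increments around $C$ then sum to zero, contradicting Lemma 1. Thus no node is repeated.

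Let $\psi_0$ be the initial angle. The angle never falls below $\min\{\psi_0,-3\pi/2\}$, and every maximal run of $F$ moves starts at an angle of at most $\max\{\psi_0,5\pi/2\}$. Each $F$ move raises the angle by at most $\pi$, and laps of bounded faces lower it. Until some run completes a lap of the outer face, the angle therefore stays in an interval of length $O(n+|\psi_0|)$. Since nodes do not repeat, such a lap is completed within $O(n(n+|\psi_0|))$ moves.

From then on, all angles are at least $2\pi-\gamma>\gamma$, so only $F$ is allowed. By Lemma 3, line 3 stops exactly when this run has $\kappa N_0^2$ moves, where $N_0$ is the length of the outer face. ∎

*Proof of Theorem 2:* For a node $y=(d,\psi)$, write

$$
y^\pm=(Ad,\psi\pm\pi),\qquad Dy=(d,\psi-2\pi).
$$

By (1), $D$ commutes with both moves, and $Fy^+=Sy$. For $u=Sy$, it follows that

$$
u=Sy=Fy^+,\qquad Du=S(Dy)=Fy^-,\qquad Sy^-=Fy. \tag{5}
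$$

A *labeling* assigns to each node a letter, $S$ or $F$, that is an allowed move there. Since $\pi>2\gamma$, every labeling has the following property.

**(M)** If $y$ has letter $F$, so does $y^+$. If $y$ has letter $S$, so does $y^-$.

Define the parent of a node by applying its letter. The nodes of each face form a single $F$-orbit, so by Lemma 4 the parent relation joins all nodes into one tree. The node $u=Sy$ has the *$S$-child* $y$ if $y$ has letter $S$, and the *$F$-child* $y^+$ if $y^+$ has letter $F$. By (M), it has at least one child.

Call a node *high* if its angle exceeds $3\pi$. A high node has letter $F$ and no $S$-child. Let $o$ be the node at which line 3 stops. The final run consists of $\kappa N_0$ laps, and its nodes are high from the third lap on. Thus $Do$ and all its ancestors, including $o$, are high. Every other node is a descendant of $Do$.

Consider the depth-first tour that enters a node, tours its $S$-child, tours its $F$-child, and leaves the node. If a subtree is an infinite path, called a *ray*, the tour passes down it and back in one jump.

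In Steps 1 and 2, fix a labeling and suppose that Sweep consults it directly. That is, line 8 tests whether $y$ has letter $S$, line 12 tests whether the current node has letter $F$, and Up moves to the parent. The estimates in lines 6 and 7 may have arbitrary errors of at most $\gamma$.

**Step 1: A call at $u$ that returns performs the tour from entering $u$ to leaving $Du$.**

In line 6, the angle of $u$ is below $-\pi-\gamma$, so both of its predecessors have letter $S$. The same holds at $S^{-1}u,S^{-2}u,\dots$. The subtree of $u$ is therefore a ray, which contains $Du=S^{-q}u$. Line 6 performs the required jump.

In line 7, Lemma 3 gives $F^mu=Du$. All but the first of the consecutive $F^{-1}$ moves were made in line 11. Hence none of $F^mu,\dots,Fu$ has an $S$-child. By (M), this remains true when their angles are raised by multiples of $2\pi$. The subtree of $Du$ is therefore a ray through $u$, and line 7 performs the required jump.

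For the other lines, write $u=Sy$ and use (5), (M) and induction on the recursion.

- *If $y$ has letter $S$,* the tour next enters $y$. The call in line 9 ends by leaving $Dy$. Both $y^-$ and $Dy$ have letter $S$, so $Dy$ is the only child of $Du$, which is left next.
- *If $y$ and $y^-$ have letter $F$,* the only child of $u$ is $y^+$. The call in line 11 ends by leaving $Dy^+=y^-$. This is the last child of $Du$, and line 12 completes the claim.
- *If $y$ has letter $F$ and $y^-$ has letter $S$,* line 11 again ends by leaving $y^-$. Now $y^-$ is the first child of $Sy^-=Fy$, whose second child is $y$. Line 13 enters $y$, and its call ends by leaving $Dy$. As in the first case, this is the only child of $Du$.

**Step 2: There are $O(\kappa n^2)$ calls.**

The three cases show from where a node $w$ can be called:

- from $Sw$ in line 9, if $w$ has letter $S$;
- from $Fw$ in line 11, if $w$ and $w^-$ have letter $F$;
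- from $Sw$ in line 13, otherwise.

High nodes fall under the second case. No node $F^jo$ with $j\ge0$ is called recursively, since the first such call would come from $F^{j+1}o$. Every other node determines the node and the line that call it. By induction, no node is called twice.

Recursive calls are made only from angles of at least $-2\pi-\gamma$, so all called nodes have angles above $-5\pi$.

Consider the $F$-orbit of a face of length $N$. Its angle changes by at most $\pi$ per move and by $\pm2\pi$ per lap. Its nodes with angles in $[-5\pi,3\pi]$ therefore lie in a window of $O(N^2)$ consecutive nodes. On one side of the window, all angles are below $-5\pi$. On the other side, all nodes are high.

For a bounded face, the nodes on the high side can only be called one after another, by consecutive $F^{-1}$ moves. By Lemma 3, line 7 ends this after at most $\kappa N^2$ moves. For the outer face, $o$ lies within $\kappa N_0^2$ moves of the window, and no node beyond $o$ is called.

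Each face thus accounts for $O(\kappa N^2)$ calls. The face lengths sum to $n$, which proves the claim. Each call makes at most four moves of its own. With Lemmas 2 and 4, the total time is $O(r^2L^2)$.

**Step 3: The noisy execution agrees with some labeling.**

By Steps 1 and 2, the initial call returns and performs the tour from entering $o$ to leaving $Du$ with $u=o$. Throughout, $W$ lists the letters on the path from $o$ down to the current node, also after the jumps in lines 6 and 7. Line 12 and Up therefore obtain the correct letter from $W$. The labeling is needed only in line 8, and at most once per node.

In the actual execution, line 8 assigns the letter $S$ if the estimate is negative, and $F$ otherwise. This letter is allowed by Lemma 2.

Suppose that the assignments made so far extend to a labeling. The execution so far is then the one analyzed above for that labeling, so the next assignment concerns a new node. Being allowed is a condition on each node separately, so the enlarged set of assignments again extends to a labeling. By induction, Steps 1 and 2 apply to the actual execution.

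**Step 4: Recovering the network.**

Every descendant of $o$ is either called or lies on a ray skipped in line 6 or 7. For a call at $u$, the values of $W$ at entry and at return locate $u$ and $Du$ in the tree. On the skipped rays and above $o$, the map $D$ is a shift by a known degree or face length. The robot thus has a finite description of the whole tree, its letters, and $D$.

The darts are exactly the orbits of $D$. In the orbit of a dart $d$, the nodes with sufficiently low angle have letter $S$, and those with sufficiently high angle have letter $F$. The orbits of their parents are $Sd$ and $Fd$, respectively. The landmarks are the cycles of $S$, and the links are the cycles of $A=S^{-1}F$. This determines $G$.

The robot knows its current dart in this description and can trace all its moves backward. This proves part 1.

**Step 5: Error bounds.**

The robot has docked at every landmark, since each landmark has a ray that ends a call in line 6. Take a shortest path from landmark 1 to landmark $l$. Every link length is known to within $2\delta$.

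The direction of the $i$-th link is known to within $\gamma$ from the heading sensor. It is also known to within $2\pi\delta i$ from the initial heading and the measured angles between successive links. Use the estimate with the smaller bound and sum the link vectors. This gives (4).

Part 3 follows from Lemma 2 by tracing later moves in $G$ and using $\hat x^l$ as the position estimate. ∎

## V. Discussion

### A. Verification of Assumptions

If $r<\sqrt2$, the non-crossing and angle conditions follow from the unit separation and Assumption 2. Two crossing links would be the diagonals of a convex quadrilateral with sides of length at least $1$, and one such diagonal has length at least $\sqrt2$. Two links at a landmark enclose an angle of at least $\arccos\frac34>2\pi\delta$.

As an example, take any finite connected part of a square grid with spacing $1.15$, with holes of any size. Deform it by any map that changes distances by at most $10\%$. Both assumptions then hold with $r=1.3$, $\delta=0.03$ and heading errors of up to $79^\circ$. Repetitive layouts of this kind are the ones in which local appearance cannot identify a place.

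Assumption 1(c) is used only in Lemma 2. The distance margin can be dropped when links are sensed directly, as for corridors or roads. When links are defined by distance, some margin is unavoidable, because scan noise can hide a displacement that creates or destroys a link.

### B. Scope

Theorem 2 supplies the association variables that back-ends such as [1] take as given. It does so for the docking landmark and its neighbors, and discards more distant detections. The model excludes false detections and missed neighbors. The constant $\kappa$ is conservative, and we have not optimized it.

## VI. Lower Bounds for the Circular Scenario

A ring of landmarks, as in the circular scenario of [1], already shows that the heading condition and the quadratic time are sharp. The bounds hold for all policies, including those that leave the ring.

Let $\varrho=rN/(2\pi)$. The environments $E$ and $E'$ consist of $N$ and $N+1$ equally spaced landmarks on the circle $|x|=\varrho$. In both, $p_0=x^1=\varrho$ and $\theta_0=0$.

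**Theorem 3.** *There are constants $c,C>0$, depending only on $r$ and $R$, with the following property. If $0<\delta\le1/(25r)$ and $N\ge C/\delta$, then $E$ and $E'$ satisfy Assumption 1, and:*

1. *if $\beta\ge\pi/2$, no policy maps both exactly, or even determines the number of landmarks in both;*
2. *if $0\le\beta<\pi/2$, every policy that maps both exactly takes at least $c(\beta+\delta)N^2$ time steps in the noise-free execution on $E$.*

*Proof:* Constants in this proof may depend on $r$ and $R$. Adjacent landmarks have distance slightly below $r$, and all other distances are at least $2r-o(1)$. Hence Assumption 1 holds for large $N$. We also take $\varrho\ge20R$.

Run the policy in $E$ without motion or scan noise. We construct an execution in $E'$ with identical data.

First define a sequence that follows the polar angle of the robot. Let $\phi_0=0$. If $|p_{k+1}|<\varrho/2$, keep $\phi_{k+1}=\phi_k$. Otherwise, move from $\phi_k$ toward the nearest value of $\arg p_{k+1}$, as far as needed but by at most $6\pi R/\varrho$.

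Outside the disc of radius $\varrho/2$, the polar angle changes by at most $\pi R/\varrho$ per step. Any mismatch therefore shrinks by at least $5\pi R/\varrho$ per step until it vanishes. After leaving this disc, the robot needs at least $\varrho/(5R)$ steps to reach radius $3\varrho/4$. Consequently,

$$
\phi_k\equiv\arg p_k\ \text{ if }|p_k|\ge\tfrac34\varrho,\qquad
|\phi_{k+1}-\phi_k|\le\frac{6\pi R}{\max\{\varrho,|p_k|\}} . \tag{6}
$$

For $|p_k|\ge\varrho$, the second bound holds because $\phi$ then follows the polar angle exactly.

Set $a_k=-\phi_k/(N+1)$, and define the execution in $E'$ by

$$
p'_k=e^{\mathrm ia_k}p_k,\qquad\theta'_k=\theta_k+b_k .
$$

The sequence $b_k$, chosen below, satisfies $b_0=0$ and $|b_{k+1}-b_k|\le|a_{k+1}-a_k|$. By (2) and (6), the required heading process noise is $O(N^{-2})$. The required position noise is at most

$$
|a_{k+1}-a_k|\,|p_k|+R|a_{k+1}-b_k|\le O(1/N)+R|a_k-b_k| . \tag{7}
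$$

If $|p_k|<3\varrho/4$, both scans are empty with zero scan noise. Otherwise, the polar angles of the landmarks relative to the robot are

$$
\alpha_j=\frac{2\pi j}N-\phi_k\ \text{ in }E,\qquad
\frac{2\pi j}{N+1}-\phi_k-a_k=\frac N{N+1}\,\alpha_j\ \text{ in }E',\qquad j\in\mathbb Z .
$$

Landmarks within range have $\alpha_j=O(1/N)$, and we pair them by $j$. If either member of a pair is within range, their positions in the robot's frame differ by at most

$$
\frac{\varrho|\alpha_j|}{N+1}+R|a_k-b_k|=O(1/N)+R|a_k-b_k| .
$$

Scan noise of this size in $E'$ makes the two scans identical. Together with (7), this shows that all motion and scan noise is admissible if $N\ge C/\delta$ and $|a_k-b_k|\le\delta/(2R)$.

For part 1, take $b_k=a_k$. In both environments, report the midpoint of a shortest arc between $\theta_k$ and $\theta'_k$ as the heading. Its error is at most $\pi/2$. The data agree forever, so any reported number of landmarks is wrong in one environment.

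For part 2, let $b_k$ be the projection of $a_k$ onto $[-\beta,\beta]$, and report the heading $\theta_k$. The data agree as long as $|a_k|\le\beta+\delta/(2R)$. By (6), $|a_k|=O(k/N^2)$. A correct policy therefore cannot stop before time $c(\beta+\delta)N^2$. ∎

**Corollary 1.** *Fix $r$, $R$ and $\beta$. If $\beta<\pi/2$, then for every sufficiently small $\delta>0$, one policy maps all environments satisfying Assumption 1 exactly. For each such fixed $\delta$, the optimal worst-case time is $\Theta(L^2)$. If $\beta\ge\pi/2$, no such policy exists, however small $\delta>0$ is.*

## VII. Conclusion

For planar networks with locally recognizable links, active motion can replace both landmark identities and position measurements. Under sufficiently small bounded noise, exact mapping with guaranteed termination is possible precisely when the heading error bound is below $90^\circ$. At a fixed noise level, it takes $\Theta(L^2)$ steps in the worst case. It remains open whether the landmarks can still be counted when links cannot be recognized reliably, and how missed or false detections change the result.
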